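# Polynomial-Time Abduction in Causal Independence Models with Unambiguous Qualitative Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The qualitative pattern of a causal independence model records, for each pair of causes, whether they compete or cooperate in explaining the effect. Such patterns were introduced as an aid to modelling. We show that they also have computational content. Suppose that the causes are independent, and that all qualitative influences, and all product synergies given the observed effect, have known signs that hold for all parameter values. A most probable assignment to the causes and intermediate variables can then be found in polynomial time, using only evaluations of the Boolean interaction function. Positive and negative signs may be mixed in any way. The condition on influences can be dropped if a satisfiability test for partial assignments is available. A corresponding theorem holds for binary networks of any topology, given by positive tables with rational logarithms, when the synergies of all weighted max-marginals have known, fixed signs. Both results rest on a new structure theorem, which extends the notion of a base polytope from submodular functions to mixed sign patterns.

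*Keywords & Phrases:* Bayesian networks, causal independence, product synergy, most probable explanation, substitutes and complements.

## 1 Introduction

One of the main uses of a Bayesian network is abduction: finding the most probable state of the unobserved variables, given what has been observed [13]. The problem is NP-hard [14], and the usual guarantees of tractability require a sparse network. These guarantees offer little help when a single effect has many causes. Causal independence [8] describes such an effect compactly, by a Boolean interaction function and one parameter per cause. Abduction nevertheless remains hard, even for monotone interaction functions.

Qualitative probabilistic networks [17] describe interactions by signs. Lucas [11] brought the two formalisms together by attaching to an interaction function its *qualitative pattern*, formed by the signs of its influences and synergies. He proposed that a modeller should select a function by its pattern. The signs that matter most for abduction are the product synergies. A negative product synergy says that one cause explains another away, and a positive one says that the two support each other. It is therefore natural to ask whether knowing these signs makes it possible to find the best explanation.

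If all signs are positive, the problem reduces to submodular minimisation [7]. If all are negative, it has a matroid structure and yields to a greedy algorithm [2, 5, 16]. Negating variables extends both cases somewhat. However, even small formulas built from AND and OR have patterns of neither kind.

The purpose of this paper is to settle the mixed case. For independent causes, we prove that abduction takes polynomial time whenever the product synergies have known signs that are valid for all parameter values (Theorem 2). No restriction is placed on the arrangement of the signs. The interaction function is accessed only by asking whether a partial assignment can be extended to a satisfying one. When the influences also have known signs, one evaluation of the function answers that question. The same method applies to networks given by positive tables with rational logarithms, under a sign condition on max-marginals (Theorem 3).

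Section 2 translates signs into geometry. Section 3 proves the structure theorem, and Section 4 derives the algorithms. Section 5 relates the results to earlier work.

## 2 Preliminaries

### 2.1 Causal independence and qualitative signs

A causal independence model has mutually independent binary causes $C_1,\dots,C_n$, intermediate variables $I_1,\dots,I_n$, and an effect $E=f(I_1,\dots,I_n)$, where $f$ is Boolean. The variable $I_k$ depends only on $C_k$. It is true with probability $\pi_k\in(0,1]$ if $C_k$ is present, and false otherwise. We write $e$ for the event that $E$ is true; an absent effect is treated by negating $f$. Given $e$, and possibly the values of some causes, a *most probable explanation* is an assignment of largest posterior probability to all remaining causes and all intermediate variables.

Let $\phi(x)$ be the probability that $f$ is true when its arguments are independently true with probabilities $x_1,\dots,x_n$. For an assignment $z$ to the causes other than $C_i$ and $C_j$,

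$$
\Pr(e\mid c_i,c_j,z)\Pr(e\mid \bar c_i,\bar c_j,z)-\Pr(e\mid c_i,\bar c_j,z)\Pr(e\mid \bar c_i,c_j,z)=\pi_i\pi_j(\phi_{11}\phi_{00}-\phi_{10}\phi_{01}). \tag{1}
$$

Here $\phi_{ab}$ is the value of $\phi$ at $x_i=a$, $x_j=b$, and $x_k=\pi_kz_k$ for the other $k$.

The *product synergy* of the pair is positive if (1) is non-negative for all $z$ and all $\pi$. It is negative if (1) is always non-positive. In either case it is *unambiguous*. As in [11], the sign is a property of $f$ alone. Similarly, the *influence* of $C_k$ is unambiguous if $f$ is non-decreasing or non-increasing in its $k$th argument.

As an example, let

$$f=((I_1\vee I_2)\wedge I_3\wedge I_4)\vee I_5 .$$

This could describe an infection that is caused either by one of two mild bacteria in a catheterised, immunosuppressed patient, or by a virulent bacterium on its own.

If the lowest connective above $I_i$ and $I_j$ is AND, then $\phi=\alpha+\beta g(x_i)h(x_j)$, with $\alpha,\beta\ge0$ and $g,h$ non-decreasing. The determinant in (1) equals $\alpha\beta(g(1)-g(0))(h(1)-h(0))$, so the synergy is positive. If that connective is OR, the same form holds with $\beta\le 0$ and $g,h$ non-increasing, so the synergy is negative.

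The product of the signs on the triple $\{1,2,3\}$ is thus negative, and on $\{1,3,4\}$ it is positive. Negating a variable preserves these products. Hence no choice of negations makes all signs equal.

### 2.2 Sign patterns of set functions

Subsets of $V=\{1,\dots,n\}$ are identified with their incidence vectors. A sign pattern is recorded as a graph $G$ on $V$, in which *neighbours* have sign $+$ and all other pairs have sign $-$. A pair with zero synergy may be given either sign. Two disjoint sets are *complete* to each other if all pairs between them are neighbours, and *anticomplete* if none are.

For $v:2^V\to\mathbb R$ and a vector of *prices* $p\in\mathbb R^V$, put $v_p(S)=v(S)+p(S)$, where $p(S)=\sum_{i\in S}p_i$. The family of maximisers of some $v_p$ is called a *cell*. We regard a cell as a polytope, and its faces are again cells. Two sets are *adjacent* if together they form a cell.

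**Definition 1** The function $v$ *conforms* to $G$ if, for all adjacent $S$ and $T$, the sets $S\setminus T$ and $T\setminus S$ are cliques and are anticomplete to each other. A family $F\subseteq 2^V$ conforms to $G$ if the same holds for the endpoints of every edge of its convex hull.

Thus, along an edge, neighbours can only change in the same direction and non-neighbours only in opposite directions.

**Proposition 1** *If all product synergies of $f$ are unambiguous, with pattern $G$, then the family $F$ of satisfying assignments of $f$ conforms to $G$.*

*Proof:* Let $S$ and $T$ be the only maximisers of $p$ on $F$, and let them differ at both $i$ and $j$. Give the arguments of $f$ independent odds $\exp(\beta p_k)$. Conditional on $f$ being true, the covariance of $I_i$ and $I_j$ is a positive multiple of the determinant in (1). As $\beta\to\infty$, the conditional distribution tends to the uniform one on $\{S,T\}$. The covariance then tends to $1/4$ if $i$ and $j$ change in the same direction, and to $-1/4$ otherwise. □

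Conformity is preserved by fixing variables and by adding affine functions. It is preserved by negating a variable, provided all its signs are reversed. It is also preserved by maximising over some of the variables. Indeed, a two-point cell of the resulting function is the projection of a cell of $v$. The graph of that cell is connected, so one of its edges projects onto the two points.

From now on, $v$ conforms to $G$ and $v(\emptyset)=0$. The *synergy* of disjoint sets $A$ and $L$ is

$$s(A,L)=v(A\cup L)-v(A)-v(L).$$

It does not change when $v$ is replaced by $v_p$.

**Lemma 1**

1. *The function $v$ is supermodular on the subsets of any clique. Among sets $L$ complete to $A$, the synergy $s(A,L)$ is non-negative and non-decreasing in $L$.*
2. *If $S$ belongs to a cell on which coordinate $j$ is not constant, then that cell has a member adjacent to $S$ that differs from $S$ at $j$.*
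3. *If every element of a clique $Q$ lies in some member of a cell, then some member of that cell contains $Q$.*

*Proof:* (1) If the mixed second difference on a square of the cube is non-zero, the corresponding diagonal is a cell. These differences are therefore non-negative for neighbours, and both statements follow by summation.

(2) A vertex of a polytope that does not optimise a linear function has an improving edge.

(3) Choose a member $S$ with $|S\cap Q|$ largest. If $j\in Q\setminus S$, then (2) adds $j$ and removes only non-neighbours of $j$. This contradicts the choice of $S$. □

### 2.3 Prices and rays

For $U\subseteq V$, let

$$\Omega(U)=\{p\in\mathbb R^U: v_p(S)\le0\text{ for all }S\subseteq U\}.$$

These are the prices at which $\emptyset$ is optimal. A set $S$ is *tight* at $p$ if $v_p(S)=0$. For $p\in\Omega(U)$, the tight sets form a cell.

A set adjacent to $\emptyset$ is called a *ray*. Every ray is a clique, and every singleton is a ray. The rays in $U$ correspond to the facets of $\Omega(U)$. On the relative interior of the facet of a ray $K$, only $\emptyset$ and $K$ are tight. In particular,

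$$v(K)>v(S)+v(K\setminus S)\qquad(\emptyset\ne S\subsetneq K). \tag{2}$$

A point of $\Omega(U)$ is *maximal* if no coordinate can be raised, that is, if every element lies in a tight set. For $U'\subseteq U$, a point of $\Omega(U')$ can be extended to $\Omega(U)$ by very low prices and then raised to a maximal point. Coordinates that belong to a tight set do not change in this process.

We use two standard facts about a supermodular function $w$ on the subsets of $K$, with $w(\emptyset)=0$ [4].

- Each ordering of $K$ has a *greedy point* $q$, at which $w_q\le0$ with equality on all initial segments.
- Whenever $w_q\le0$, the tight sets are closed under union and intersection.

At the average of all greedy points, the tight sets are also closed under complement. For if $T$ is tight there, it is tight for an ordering that begins with $K\setminus T$, and so $w(T)+w(K\setminus T)=w(K)$.

## 3 The structure of unambiguous patterns

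For a supermodular function, all maximal points lie in one face, the base polytope. We show that an analogue exists for every sign pattern.

Throughout this section, $U$ is a set with a *root* $r\in U$, which is a neighbour of every other element of $U$.

### 3.1 Anchors and challengers

**Definition 2** An *anchor* of $U$ is a ray $K$, with $r\in K\subseteq U$, that is tight at every maximal point of $\Omega(U)$.

**Lemma 2** *Let $K$ be an anchor of $U$.*

1. *$K$ is an anchor of every $U'$ with $K\subseteq U'\subseteq U$.*
2. *Any point of $\Omega(U)$ can be raised, in the coordinates of $K$ only, to a point of $\Omega(U)$ at which $K$ is tight.*
3. *If $N\subseteq K$, $L\subseteq U\setminus N$ and $N\cup L$ is a clique, then $s(N,L)\le s(N,K\setminus N)$.*
4. *If $a$ is a neighbour of every other element of $U$, and some ray in $U$ contains $r$ and $a$, then $a\in K$.*

*Proof:* (1) A maximal point of $\Omega(U')$ extends to a maximal point of $\Omega(U)$.

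(2) Raise the coordinates in $K$ until each lies in a tight set. By Lemma 1(3), some tight set $S$ contains $K$. The restriction of the point to $S$ is maximal, so $K$ is tight by (1).

(3) Take a greedy point of $N\cup L$ that lists $L$ first, so that $v_p(N)=-s(N,L)$. Extend it to a maximal point of $\Omega(U)$. Then

$$0=v_p(K)=v_p(N)+v_p(K\setminus N)+s(N,K\setminus N)\le -s(N,L)+s(N,K\setminus N).$$

(4) Let $J$ be that ray. Choose a maximal point at which the only tight subsets of $J$ are $\emptyset$ and $J$. If $a\notin K$, apply Lemma 1(2) to the cell of tight sets containing $r$. It gives a tight set $T\ni r$ adjacent to $J$, with $a\notin T$. The set $T\setminus J$ is anticomplete to $a$, hence empty. So $\emptyset\ne T\subsetneq J$, a contradiction. □

Now let $K$ be any ray with $r\in K\subseteq U$. Partition $U\setminus K$ into *classes*, by placing two elements together if they have the same neighbours in $K$. For a class $X$, let $N_X$ be this set of neighbours and let $B_X=K\setminus N_X$. Note that $r\in N_X$. The class is *proper* if $B_X\neq\emptyset$.

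**Lemma 3** *Suppose that the rays $K$ and $J$ give the two edges at $\emptyset$ of a two-dimensional cell. Then $J\cap K=\emptyset$, or $J\subseteq K$, or $J=N_X\cup Y$ for a non-empty subset $Y$ of a class $X$.*

*Proof:* If $J\supset K$, the last alternative holds with $N_X=K$. If the rays intersect and are not nested, the only incidence vectors in their cone are $\emptyset$, $K$ and $J$. The cell is then a triangle, so $K$ and $J$ are adjacent. Hence $J\setminus K$ is anticomplete to $K\setminus J$. It is complete to $K\cap J$ because $J$ is a clique. □

**Definition 3** A *challenger* of $K$ is a subset $L$ of a class $X$ such that $N_X\cup L$ is a ray and

$$s(N_X,L)>s(N_X,B_X).$$

The ray $K$ is *saturated* if it has no challenger that is complete to $K$.

For instance, take $U=\{r,a,b\}$ with $a,b$ non-neighbours, and $v(x)=x_r\max(2x_a,x_b)$. The ray $\{r,b\}$ is saturated, but it is challenged by $\{a\}$. The anchor is $\{r,a\}$.

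**Proposition 2** *A ray $K$ containing $r$ is an anchor of $U$ if and only if it has no challenger in $U$.*

*Proof:* An anchor has no challenger, by Lemma 2(3). Conversely, suppose that $K$ is not tight at some maximal point. By Lemma 1(3), a superset of $K$ is tight there. Hence there are $L\subseteq U\setminus K$ and $p\in\Omega(L)$ with

$$v(K\cup L)+p(L)>v(K).$$

Choose $L$ inclusion-minimal such that a point $p$ of this kind exists. Lower all coordinates of $p$ equally until equality holds. Now $p$ is interior to $\Omega(L)$, and minimality gives

$$v(K\cup Y)+p(Y)<v(K)\qquad(\emptyset\ne Y\subsetneq L). \tag{3}$$

For $T\subseteq K$, put $w(T)=\max_{Y\subseteq L}\,(v(T\cup Y)+p(Y))$. This function conforms to a clique, so it is supermodular. Also $w(\emptyset)=0$ and $w(K)=v(K)$. Let $q$ be the average of its greedy points. We work at the point $(q,p)\in\Omega(K\cup L)$. There $K$ and $K\cup L$ are tight, and no non-empty subset of $L$ is tight.

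*Claim.* If $T_1,\dots,T_m$ partition $K$, and the sets $T_i\cup Y_i$ are tight, with $Y_i\subseteq L$, then $\sum_i 1_{Y_i}$ equals $0$ or $1_L$.

To see this, define $w$ with a nearby point $p'$ in place of $p$. Supermodularity and (3) give

$$\sum_i\bigl(v(T_i\cup Y_i)+p'(Y_i)\bigr)\le\max\{v(K),\,v(K\cup L)+p'(L)\},$$

with equality at $p'=p$. The gradient of the left side therefore lies on the segment from $0$ to $1_L$. It is integral, which proves the claim.

The two-dimensional faces through an edge of a polytope span its affine hull. So some such face through the edge $\{\emptyset,K\}$ of the tight cell has a second ray $J$ that meets $L$. Since $J\not\subseteq L$, Lemma 3 gives $J=N\cup Y$, where $\emptyset\ne Y\subseteq L$ lies in a class $X$ and $N=N_X$. Put $B=B_X$. The set $N$ is tight for $w$, and hence so is its complement $B$. Thus $B\cup Y'$ is tight for some $Y'\subseteq L$.

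We show that $Y'=\emptyset$. This is clear if $B=\emptyset$, so suppose that $B\ne\emptyset$. Among the tight sets $S$ with $B\subseteq S$ and $r\notin S$, choose one with $S\cap L$ minimal. Suppose that $j\in S\cap L$. The cell of tight sets between $B$ and $K\cup S$ contains $K$, so Lemma 1(2) removes $j$ from $S$ within that cell. This move cannot add $r$, which is a neighbour of $j$, and so it contradicts minimality. Hence $S\subseteq K\setminus\{r\}$.

Both $K\setminus S$ and $S\setminus B$ are tight for $w$. Let $(K\setminus S)\cup Y''$ be tight. By (2), $Y''\neq\emptyset$. The claim, applied to the partition $S,\ K\setminus S$, gives $Y''=L$. Applied to the partition $K\setminus S,\ B,\ S\setminus B$, it then gives $Y'=\emptyset$.

So $J$, $K$ and $B$ are all tight, and

$$s(N,Y)-s(N,B)=-v_p(Y)>0 .$$

Thus $Y$ is a challenger. □

### 3.2 Replacing a ray by a challenger

Proposition 2 suggests that we repeatedly replace $B_X$ by a challenger. We need to know that this does not create fresh challengers elsewhere.

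**Lemma 4** *Let $L\subseteq X$ challenge $K$, and put $K'=N_X\cup L$. Then $K'$ is an anchor of $K\cup K'$. If $X$ is proper, then every point of $\Omega(K)$ whose only tight sets are $\emptyset,K$ extends to a point of $\Omega(K\cup K')$ whose only tight sets are $\emptyset,K,K'$.*

*Proof:* Write $N=N_X$ and $B=B_X$. The only possible class of $K'$ in $K\cup K'$ is $B$. For $Y\subseteq B$ we have $s(N,Y)\le s(N,B)<s(N,L)$. Proposition 2 gives the first statement.

If $B\ne\emptyset$, the relative interior of the facet of $K$ in $\Omega(K)$ projects onto an open subset of $\mathbb R^N$. By the first statement, this open set lies in the projection of the facet of $K'$ in $\Omega(K')$. It therefore lies in the interior of that projection, which is the projection of the relative interior of the facet.

So the given point extends to $L$ in such a way that its restriction to $K'$ lies in that relative interior. Every clique of $K\cup K'$ lies in $K$ or in $K'$. Hence the extension belongs to $\Omega(K\cup K')$, and its only tight rays are $K$ and $K'$. All tight sets lie in the cone of these two rays, which proves the second statement. □

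**Proposition 3** *Let $L$ challenge $K$ in a proper class $X$, and put $N=N_X$ and $K'=N\cup L$. Let $M$ challenge $K'$. Write $N_1$ for its set of neighbours in $K'$, put $B_1=K'\setminus N_1$, and suppose that $N_1\ne N$.*

1. *If $B_1\ne\emptyset$, then $M\subseteq X$ or $M$ challenges $K$.*
2. *If $B_1=\emptyset$, then $X$ contains a challenger of $K'$, or $K$ is not saturated.*

*Proof:* Since $N_1\ne N$, the set $M$ is disjoint from $K\cup K'$. By Lemma 4, choose $q\in\Omega(K\cup K')$ whose tight sets form the triangle $\Delta=\{\emptyset,K,K'\}$.

Next choose $p$ in the interior of $\Omega(M)$ with

$$v(N_1\cup M)+q(N_1)+p(M)\ge0 .$$

If $B_1\neq\emptyset$, obtain $p$ by applying Lemma 4 to $K'$, $M$ and $q|_{K'}$. If $B_1=\emptyset$, take a greedy point of $M$ and lower it slightly.

Starting from very low prices, raise the prices on $M$ along the line $p-t\mathbf 1$ until a subset of $K\cup K'\cup M$ that meets $M$ first becomes tight. This happens at some $t\ge0$. At that point no non-empty subset of $M$ is tight.

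The tight cell has a three-dimensional face that contains $\Delta$. Let $\Theta$ be the set of its other vertices. They all meet $M$. The projection of the face to $\mathbb R^M$ has dimension one, so they all meet $M$ in the same set $Y$. Thus $\Theta$ lies in a plane parallel to $\Delta$.

Fix $\ell\in L$ and use $(x_r,x_\ell)$ as coordinates on both planes. Then $\emptyset$, $K$ and $K'$ are $(0,0)$, $(1,0)$ and $(1,1)$. If a linear function of these coordinates has unique maximisers on $\Delta$ and on $\Theta$, the two maximisers are adjacent. This is seen by adding a suitable multiple of a coordinate in $Y$.

Let $J$ maximise $x_r-2x_\ell$ on $\Theta$, and let $J'$ maximise $2x_\ell-x_r$. Then $J$ is adjacent to $K$, and $J'$ is adjacent to $K'$. Both contain $r$, because a move that adds $Y$ cannot remove $r$.

It follows that $(0,1)\notin\Theta$. It also follows that if $(0,0)\in\Theta$, then $(1,0)$ and $(1,1)$ belong to $\Theta$ too. In that case $\Theta$ would be a translate of $\Delta$, and its vertex $(0,0)$ would be the set $Y$ itself, which is not tight.

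Hence $\Theta=\{J,J'\}$, and

$$J=J'\qquad\text{or}\qquad 1_J-1_K=1_{J'}-1_{K'} . \tag{4}$$

The functions $-2x_r\pm x_\ell$ show that $J$ and $J'$ are rays.

The set $J'$ is a clique adjacent to $K'$. So every element of $J'\setminus K'$ has exactly the set $J'\cap K'$ as its neighbours in $K'$. The elements of $Y$ show that this set is $N_1$. The elements of $B_X$ have the neighbour set $N\ne N_1$, so none of them lies in $J'$. Thus $J'=N_1\cup Y$.

If $B_1\ne\emptyset$, the choice of $p$ now forces $t=0$ and $Y=M$. If $B_1=\emptyset$, then $s(K',Y)>0$, because $K'$ and $J'$ are tight and $Y$ is not. In both cases $Y$ challenges $K'$. It remains to consider the alternatives in (4).

*Case I: $J\ne J'$.* Then $B_1\subseteq K$ and $J=(K\setminus B_1)\cup Y$. Tightness gives $v(J)-v(K)=v(J')-v(K')$, and therefore

$$s(K\setminus B_1,Y)-s(K\setminus B_1,B_1)=s(N_1,Y)-s(N_1,B_1)>0.$$

So $Y$ challenges $K$. If $B_1=\emptyset$, it is complete to $K$.

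*Case II: $J=J'$.* Since $J$ is a clique adjacent to $K$, the set $J\setminus K$ lies in one class of $K$, with neighbour set $J\cap K$. If $N_1$ meets $L$, this class is $X$, so $Y\subseteq X$. That covers the case $B_1=\emptyset$. Otherwise $J\cap K=N_1$, and Lemmas 4 and 2(3) give

$$s(N_1,Y)>s(N_1,K'\setminus N_1)\ge s(N_1,K\setminus N_1).$$

So $Y$ challenges $K$. □

**Proposition 4** *Let $K$ be saturated in $U$, and let $X$ be a class that contains a challenger. Put $N=N_X$ and $B=B_X$. Let $A\subseteq X$ contain all challengers in $X$, and let $K'$ be an anchor of $N\cup A$. Then:*

1. *$K'=N\cup L$ for a challenger $L$ of $K$, and $K'$ is an anchor of $N\cup X$.*
2. *$K'$ is saturated in $U$.*
3. *If no class $X'$ with $B_{X'}\subsetneq B$ contains a challenger of $K$, then every challenger of $K'$ is a challenger of $K$ disjoint from $X$.*

*Proof:* (1) The first assertion follows from Lemma 2(4) and 2(3).

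Suppose that $M\subseteq X$ challenges $K'$, and let $K''$ be the resulting ray. It contains $N$, and by Lemma 4 it is an anchor of $K'\cup K''$. Lemma 2(3) gives

$$s(N,K''\setminus N)\ge s(N,L)>s(N,B).$$

So $K''\setminus N$ challenges $K$, and therefore $M\subseteq A$. This contradicts the choice of $K'$. Proposition 2 completes the proof of (1).

(2) The class $X$ is proper, since $K$ is saturated. A challenger complete to $K'$ has $N_1=K'\ne N$. By (1) and the saturation of $K$, both alternatives of Proposition 3(2) are excluded.

(3) Let $M$ challenge $K'$. By (2), $B_1\ne\emptyset$. If $N_1\ne N$, the conclusion follows from Proposition 3(1) and part (1).

Suppose that $N_1=N$. Then

$$s(N,M)>s(N,L)>s(N,B).$$

By Lemma 2(3), $K$ is not an anchor of $K\cup M$, so it has a challenger inside $M$. This challenger is complete to $N$. By the hypothesis, it lies in $X$.

Let $K''$ be an inclusion-maximal ray that contains $r$ and lies in the clique $N\cup(X\cap M)$. It has no challenger in this clique, so it is an anchor of it. By part (2), applied in the ground set $K\cup M$, the ray $K''$ is saturated in $K\cup M$. It is therefore an anchor of the clique $N\cup M$. Two applications of Lemma 2(3) give

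$$s(N,M)\le s(N,K''\setminus N)\le s(N,L),$$

a contradiction. □

### 3.3 Construction of an anchor

A *synergy search* takes a ray $K$ and a set $X$ complete to $K$. It returns a clique $L\subseteq X$ with $s(K,L)>0$, or reports that none exists. Section 4 shows how to perform it efficiently for our models.

**Theorem 1** *If $v$ conforms to $G$ and $v(\emptyset)=0$, then every set $U$ with a root has an anchor. Given $G$, an anchor can be found with polynomially many evaluations of $v$, synergy searches and arithmetic operations.*

*Proof:* We use induction on $|U|$.

First construct a saturated ray. Start with $K=\{r\}$, and search among the elements complete to $K$. If a clique $L$ is returned, shrink it to an inclusion-minimal one with $s(K,L)>0$, using Lemma 1(1). By Lemma 2(3), $K$ is not an anchor of $K\cup L$. So a subset of $L$ challenges $K$, and by minimality this subset is $L$. Replace $K$ by the ray $K\cup L$, and repeat until the search fails.

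Now put $A=U\setminus K$. We maintain the invariant that $K$ is saturated and that all its challengers lie in $A$. While $A\neq\emptyset$, perform the following steps.

1. Among the classes of $K$ that meet $A$, choose a class $X$ with $|B_X|$ smallest.
2. If $X$ is proper, recursively find an anchor $K'$ of $N_X\cup(X\cap A)$. If $K'\supseteq N_X$ and $s(N_X,K'\setminus N_X)>s(N_X,B_X)$, replace $K$ by $K'$.
3. Remove the elements of $X$ from $A$.

By Proposition 4(1), the replacement takes place exactly when $X$ contains a challenger. If it does not take place, the invariant is clearly preserved. If it does, the choice of $X$ supplies the hypothesis of Proposition 4(3), and the invariant follows from Proposition 4(2) and 4(3). When $A$ is empty, $K$ is an anchor by Proposition 2.

It remains to count the calls. Each recursive call omits $B_X$, so the depth is at most $n$. Label a call by its non-empty set $X\cap A$. The calls made by one parent have disjoint labels. Within a call, each element of $N_X$ is a neighbour of all other elements, so it never lies in a proper class. The labels of the children of a call therefore lie inside its own label. Hence there are at most $n$ calls at each depth. □

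## 4 Most probable explanations

### 4.1 Releasing one variable

We use two results of Grötschel, Lovász and Schrijver [7].

- A rational supermodular set function, given by a value oracle, can be maximised in polynomial time.
- A linear program whose inequalities have polynomial encoding length can be solved in polynomial time, if violated inequalities can be found in polynomial time.

Running times below are polynomial in $n$ and the encoding lengths of the numbers involved.

For a set $U$ with root $r$, define a polyhedron $Q(U)\subseteq\mathbb R^U$ recursively. Let $K$ be the anchor supplied by Theorem 1. Call a proper class $X$ *live* if the anchor supplied for $N_X\cup X$ contains $N_X$. Then $p\in Q(U)$ if and only if there is $q\in\mathbb R^K$ such that

$$
q\ge p|_K,\qquad q\in\Omega(K),\qquad v_q(K)=0,\qquad (q|_{N_X},p|_X)\in Q(N_X\cup X)\ \text{ for all live }X. \tag{5}
$$

**Proposition 5** *A point $p$ lies in $\Omega(U)$ if and only if $p\in Q(U)$ and $p|_{U\setminus K}\in\Omega(U\setminus K)$.*

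*Proof:* We use induction on $|U|$. Necessity follows from Lemma 2(2).

For sufficiency, take $q$ as in (5) and put $p^*=(q,p|_{U\setminus K})$. Since $p\le p^*$, it is enough to show that $p^*\in\Omega(U)$. For a live class $X$, the elements of $N_X\cup X$ outside its anchor all lie in $X$. The induction hypothesis therefore shows that the restriction of $p^*$ lies in $\Omega(N_X\cup X)$.

The point $p^*$ lies in the hyperplane of the facet of $K$. Within that hyperplane, the facet is cut out by the facets that meet it in codimension two. The ray $J$ of such a facet spans a two-dimensional cell with $K$, so Lemma 3 applies.

If $J\subseteq K$ or $J\cap K=\emptyset$, its inequality holds by assumption. Otherwise $J=N_X\cup Y$. The class $X$ is proper, since otherwise $Y$ would challenge $K$, by (2). It is live by Lemma 2(4). So this inequality holds as well. □

**Proposition 6** *Let $v$ and $p$ be rational, let $r\in W\subseteq V$, and suppose that $\emptyset$ maximises $v_p$ among the subsets of $W\setminus\{r\}$. Given $G$, evaluations of $v$ and synergy searches, a maximiser among the subsets of $W$ can be found in polynomial time.*

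*Proof:* Keep all prices except $p_r$ fixed. The largest value of $p_r$ for which the price vector lies in $\Omega(W)$ is

$$t^*=-\max\{v(S)+p(S\setminus\{r\}): r\in S\subseteq W\}.$$

Only rays containing $r$ constrain this value. So it is unchanged if $W$ is replaced by the set $U$ formed by $r$ and its neighbours in $W$. By Proposition 5, $t^*$ is also the largest value of $p_r$ allowed by $Q(U)$.

Unfold the recursion (5). Counting as in Theorem 1, with the classes as labels, shows that there are $O(n^2)$ auxiliary vectors $q$. Each is subject to explicit linear constraints and to one constraint $q\in\Omega(K)$. Since $K$ is a clique, the latter is separated by supermodular maximisation. Thus $t^*$ can be computed in polynomial time.

Now delete the elements of $U\setminus\{r\}$ one at a time, keeping a deletion whenever $t^*$ does not change. The remaining set is optimal among the sets containing $r$. Return the better of this set and $\emptyset$. □

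To optimise over all assignments, start from an assignment $S_0$. Let $S_k$ be optimal among the assignments that agree with $S_0$ outside $\{1,\dots,k\}$. To obtain $S_k$, negate the variables in $S_{k-1}$, adjust $G$ accordingly, normalise $v(\emptyset)=0$, and apply Proposition 6 with $r=k$. Only the synergy searches remain to be implemented.

### 4.2 Boolean interaction functions

A *satisfiability test* decides whether a given partial assignment extends to a member of $F$.

**Theorem 2** *Let $F\subseteq2^V$ be non-empty and conform to a given graph $G$. Using satisfiability tests, any rational linear function can be maximised over $F$ in polynomial time.*

*Consequently, consider a causal independence model with independent causes, rational probabilities, and evidence of positive probability. If its product synergies given $e$ are unambiguous and their signs are known, a most probable explanation can be found in polynomial time using satisfiability tests for $f$. If its influences are also unambiguous, with known signs, evaluations of $f$ suffice.*

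*Proof:* Let $p$ be the linear function. Find $S_0\in F$ by satisfiability tests, and release the variables one at a time as above. At each step we may assume that $\emptyset\in F$. Put $\mu_i=2^i(1+\sum_k|p_k|)$ and

$$v(S)=\max\{-\mu(S\setminus T): T\in F,\ T\subseteq S\}.$$

The optimal $T$ is the lexicographically best member of $F$ inside $S$, so $n$ tests evaluate $v$. We have $v=0$ on $F$. If $S\notin F$, then $v_p(S)<p(T)$ for the optimal $T$. Hence maximising $v_p$ over the subsets of any $W$ maximises $p$ over the members of $F$ inside $W$. Moreover, $F$ is the cell of $v$ at price zero.

*Conformity.* Let $S$ and $S'$ be adjacent for $v$ and differ in at least two elements. They form the cell at some price $u$ with $u_i\ne\mu_i$ for all $i$. Put $H=\{i:u_i>\mu_i\}$. The maximisers of $v_u$ are the sets $T\cup H$, where $T$ maximises $\sum_{i\in T}\min(u_i,\mu_i)$ on $F$. These sets $T$ form a face of $F$, whose graph is connected. So some edge $\{T,T'\}$ has $T\cup H=S$ and $T'\cup H=S'$. Then $S\setminus S'\subseteq T\setminus T'$ and $S'\setminus S\subseteq T'\setminus T$. Thus $v$ conforms to $G$.

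*Synergy search.* Say that $j$ is *covered in* $Z$ if some member of $F$ inside $Z$ contains $j$. For a clique $Z$, Lemma 1(3) shows that $-v(Z)$ is the total weight $\mu$ of its uncovered elements. Hence, for a clique $L\subseteq X$, we have $s(K,L)>0$ exactly when some element $j$ is covered in $K\cup L$ but not in its own part, $K$ or $L$.

For each $j$ covered in $K\cup X$, use satisfiability tests to find a member $T_j$ of $F$ that is inclusion-minimal subject to $j\in T_j\subseteq K\cup X$. By Lemma 1(2), applied at $\emptyset$, the set $T_j$ is a ray and hence a clique. The search tries the sets $T_j\cap X$.

Suppose that some clique $L$ has positive synergy, with witness $j$. We show that $T_j\cap X$ succeeds.

- If $j\in K$, then $j$ is not covered in $K$, so it is a witness for $T_j\cap X$.
- If $j\in L$ and $T_j$ meets $K$, then by minimality $j$ is not covered in $T_j\cap X$. Again it is a witness.
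- The remaining case, $j\in L$ and $T_j\subseteq X$, cannot occur. To see this, take a minimal $T\in F$ with $j\in T\subseteq K\cup L$. It contains some $a\in K$. The members of $F$ between $\{j\}$ and $T\cup X$ form a cell that contains $T_j$. Lemma 1(2) removes $a$ from $T$ within this cell. The move adds nothing, because $X$ is complete to $a$. This contradicts the minimality of $T$.

The first statement now follows from Proposition 6.

*Explanations.* Let $\omega_k(b)$ be the maximum of $\Pr(C_k=c,\ I_k=b)$ over the values $c$ allowed by the evidence. We must maximise $\prod_k\omega_k(I_k)$ over the satisfying assignments of $f$, which conform by Proposition 1.

A zero weight fixes the variable concerned. For the other variables, put $p_k=\log(\omega_k(1)/\omega_k(0))$. The logarithms of distinct products differ by at least $2^{-m}$, with $m$ polynomial in the input length. Rounding $p$ to polynomially many bits therefore yields an exact maximiser.

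Finally, suppose that the influences have known signs. A satisfiability test then consists of giving every free argument its favourable value and evaluating $f$. □

The first statement of the theorem covers more than the probabilistic one. For example, it includes the spanning sets of every matroid and the solutions of every system of implications between variables.

A few ambiguous signs can also be tolerated. If $k$ given causes meet all ambiguous pairs, fix their intermediate variables in all $2^k$ ways and apply the theorem to each satisfiable restriction.

### 4.3 Networks given by probability tables

Consider now a Bayesian network on binary variables, with evidence $o$ and unobserved variables $x_1,\dots,x_n$. For positive weights $\lambda$ and a pair $i,j$, define the *weighted max-marginals*

$$m_{ab}=\max\Bigl\{\Pr(x,o)\prod_k\lambda_k^{x_k}: x_i=a,\ x_j=b\Bigr\}.$$

The weights represent likelihood evidence on the individual variables.

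**Theorem 3** *Let the network be given by full, strictly positive tables whose logarithms, in a common base, are given rationals. Suppose that for every pair of unobserved variables, $m_{11}m_{00}-m_{10}m_{01}$ has a known weak sign that holds for all $\lambda$. Then a most probable assignment to the unobserved variables can be found in time polynomial in the size of the input, whatever the topology of the network.*

*Proof:* Let $v(x)=\log\Pr(x,o)$. Suppose that two adjacent assignments differ at $i$ and $j$, and let $\log\lambda$ be a price at which they form the cell. They attain two opposite entries $m_{ab}$, and both entries strictly exceed the other two. Hence $v$ conforms to the given pattern.

For a synergy search, let $L$ be an inclusion-minimal clique with $s(K,L)>0$. The function $s(K,\cdot)$ vanishes on all proper subsets of $L$, so the monomial $\prod_{j\in L}x_j$ occurs in its multilinear expansion. This function is a sum of terms, each depending on the variables of a single table. The same is true after negating variables. So $L$ lies within the variables of one table. It suffices to try all such sets, and their number is at most the total size of the tables. Now apply Proposition 6 as described. □

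### 4.4 The role of the assumptions

In Theorem 2 it is not enough to know the signs for a single parameter vector. When all $\pi_k=1$, expression (1) is non-positive for every monotone $f$. Yet maximising a linear function over the satisfying assignments of $\bigwedge_{ij}(I_i\vee I_j)$, taken over the edges of a graph, includes the vertex cover problem.

Nor can satisfiability tests be replaced by evaluations when the influences are ambiguous. The families $\{\emptyset\}$ and $\{\emptyset,T\}$ have non-negative product synergies for every $T$. Deciding by evaluation whether such a set $T$ is present takes $2^n-1$ queries in the worst case.

## 5 Conclusions and further research

Lucas [11] determined the qualitative patterns of particular interaction functions. We have shown that, for independent causes, a known pattern without ambiguous influences or product synergies is enough to make abduction tractable, whichever function produces it. Requiring signs to persist when other causes are uncertain goes back to Druzdzel and Henrion [3].

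The closest algorithmic results concern uniform signs. Positive patterns give supermodular functions [4, 7]. Negative patterns give the gross substitutes valuations of Kelso and Crawford [10], which are M♮-concave [5] and can be maximised greedily [2]. The valuations of Sun and Yang [15] arise from these by negating variables. Proposition 1 is a mixed-sign counterpart of the connection between negative correlation and matroids studied by Wagner [16].

Describing a set function by the directions of its edges, as in Definition 1, is the demand-type approach of Baldwin and Klemperer [1]. Goods that are consistently substitutes or consistently complements have been studied by Jagadeesan and Teytelboym [9], in connection with the existence of equilibria. Mixed patterns are also known to arise in series-parallel flow networks [6, 12], where the network itself supplies an algorithm. The contribution of this paper is Theorem 1 and the resulting algorithms, which need no such representation and no restriction on the pattern.

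Several questions remain. The algorithms take the pattern as given and do not verify it. They use the ellipsoid method, and a combinatorial algorithm would be more useful in practice. For a conforming function available only through evaluations, our argument gives a polynomial bound only if synergy searches can be performed efficiently. Finally, the results concern complete explanations. It would be valuable to know which patterns also permit efficient approximation of the posterior probability of a single cause.

## References

[1] E. Baldwin and P. Klemperer. Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. *Econometrica*, 87 (2019) 867–932.

[2] A.W.M. Dress and W. Terhalle. Well-layered maps: a class of greedily optimizable set functions. *Applied Mathematics Letters*, 8 (1995) 77–80.

[3] M.J. Druzdzel and M. Henrion. Intercausal reasoning with uninstantiated ancestor nodes. In: *Proceedings of the 9th Conference on Uncertainty in Artificial Intelligence*, 1993. arXiv:1303.1492.

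[4] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In: *Combinatorial Structures and their Applications*, Gordon and Breach, New York, 1970, pp. 69–87.

[5] S. Fujishige and Z. Yang. A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research*, 28 (2003) 463–469.

[6] D. Gale and T. Politof. Substitutes and complements in network flow problems. *Discrete Applied Mathematics*, 3 (1981) 175–186.

[7] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin, 1988.

[8] D. Heckerman and J.S. Breese. Causal independence for probability assessment and inference using Bayesian networks. *IEEE Transactions on Systems, Man and Cybernetics*, 26 (1996) 826–831.

[9] R. Jagadeesan and A. Teytelboym. The economics of equilibrium with indivisible goods. Working paper.

[10] A.S. Kelso and V.P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 50 (1982) 1483–1504.

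[11] P.J.F. Lucas. Bayesian network modelling through qualitative patterns. *Artificial Intelligence*, 163 (2005) 233–263.

[12] K. Murota and A. Shioura. Substitutes and complements in network flows viewed as discrete convexity. *Discrete Optimization*, 2 (2005) 256–268.

[13] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[14] S.E. Shimony. Finding MAPs for belief networks is NP-hard. *Artificial Intelligence*, 68 (1994) 399–410.

[15] N. Sun and Z. Yang. Equilibria and indivisibilities: gross substitutes and complements. *Econometrica*, 74 (2006) 1385–1402.

[16] D.G. Wagner. Negatively correlated random variables and Mason's conjecture for independent sets in matroids. *Annals of Combinatorics*, 12 (2008) 211–239.

[17] M.P. Wellman. Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence*, 44 (1990) 257–303.
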